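# A Sparsity Threshold for Minimum Shannon Entropy Basis Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—** **We ask how sparse a solution of an $m\times n$ system $Ax=b$ must be for minimization of the Shannon entropy of the normalized squared coefficients to find it. The answer is governed by the least entropy $H_{\mathcal N}$ of a null vector of $A$. For every dictionary, the problem is quasiconvex below the level $H_{\mathcal N}-2$, a minimizer below that level is unique, and the constant 2 is optimal. For every dictionary, a solution with more than $2n^{m/n}$ nonzero entries, all of equal magnitude, is never recovered. For Gaussian dictionaries with $m/n$ fixed, we determine $H_{\mathcal N}$ up to $o(1)$. We show that it is a sharp threshold for solutions with bounded kurtosis and at most $n/\ln^{10}n$ nonzero entries. Below the threshold the error tends to zero, and it vanishes exactly when the nonzero magnitudes are equal. Above the threshold it tends to infinity. Finally, we examine a test quantity in the entropy algorithm of Rao and Kreutz-Delgado, which they always observed to be negative. For Gaussian dictionaries, a minimum norm start, and a fixed solution with at most $n^{1-\epsilon}$ nonzero entries of comparable size, its first value is, with high probability, negative if $m/n>1/2$ and positive if $m/n<1/2$.**

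## I. Introduction

The Shannon entropy of the normalized squared coefficients has been a standard criterion for best basis selection since the work of Coifman and Wickerhauser [2]. Rao and Kreutz-Delgado [1] applied it to general overcomplete dictionaries and gave an algorithm for minimizing it subject to $Ax=b$. They found that the resulting solutions are concentrated but usually not sparse, and that their entropy is usually lower than that of the sparse vector which generated the data.

This leaves a basic question. How far is the minimum entropy solution from the sparse one, and for what levels of sparsity is it close at all? For $\ell_1$ minimization with a Gaussian dictionary, the number $r$ of nonzero entries may be proportional to $n$ [3]. We show that the critical sparsity for the Shannon entropy is of a different kind. For Gaussian dictionaries and amplitudes of bounded kurtosis, it is of order
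$$n^{m/n}.$$
We find the exact constant, and we show that no dictionary improves the exponent.

Later work on entropy methods has mostly modified the measure. Huang and Tran [4] use general powers of the coefficients and report numerical phase transitions. He *et al.* [5] study the $\ell_1$-normalized entropy and give a stability bound under a restricted isometry condition. We know of no earlier recovery threshold for the measure used in [1]. Our uniqueness theorem is an entropy counterpart of the spark condition for sparsest solutions [6], [7].

The closest mathematical results concern entropic uncertainty. When $A$ is a union of two orthonormal bases, finding the least entropy of a null vector amounts to finding the best uncertainty relation for the two bases [8]. For random complex bases, Adamczak *et al.* [9] determined this quantity up to an additive constant, and the constant and the next term were recently found in [10]. Like our proof, that of [10] separates the large coordinates and applies a net argument. Its second-order term also comes from a displacement of size $1/\ln n$, the mechanism behind our error formula. These works do not treat the constraint $Ax=b$ or the recovery of a given vector. Our Theorem 3 is an analog of their two-basis result for every ratio $m/n$, though without the $1/\ln n$ term.

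The paper is organized as follows. Section II fixes notation, and Section III treats arbitrary dictionaries. Section IV gives the threshold and the error formula for Gaussian dictionaries, with proofs in Appendix A. Section V and Appendix B analyze the algorithm of [1] and its sign test. Section VI concludes.

## II. Problem Formulation

Let $A$ be a real $m\times n$ matrix of rank $m<n$, let $b\ne0$, and put $\delta=m/n$. A vector $x$ is *feasible* if $Ax=b$. Let $P=A^+A$, so that $Q=I-P$ is the orthogonal projector onto the null space $\mathcal N(A)$. We write $\|\cdot\|$ for the 2-norm, $x_T$ for the vector $x$ with its entries outside $T$ set to zero, and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

For $x\neq0$, the Shannon entropy diversity measure is
$$H(x)=-\sum_i\tilde x[i]\ln\tilde x[i],\qquad \tilde x[i]=\frac{x[i]^2}{\|x\|^2}.\tag{1}$$
A *minimum entropy solution* $\hat x$ is a global minimizer of $H$ over the feasible set. The gradient has the factored form $\nabla H(x)=2g(x)/\|x\|^2$, where
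$$g(x)=\Pi(x)x,\qquad \Pi(x)=-\operatorname{diag}\big(H(x)+\ln\tilde x[i]\big),\tag{2}$$
and $g(x)[i]=0$ if $x[i]=0$. A feasible $x$ is *stationary* if $Qg(x)=0$. By [1, Identity 1 and Lemma 1],
$$x^Tg(x)=0,\qquad y^T\Pi(x)y\ge\|y\|^2\big(H(y)-H(x)\big).\tag{3}$$

Let $\sigma(x)=\|g(x)\|/\|x\|$. Then $\sigma(x)^2$ is the variance of $\ln\tilde x[i]$ under the distribution $\tilde x$, known as the varentropy. It vanishes exactly when the nonzero entries of $x$ have equal magnitude, and we call such vectors *flat*.

Separating the terms with $\tilde x[i]<1/n$ shows that $\sigma(x)^2\le\sum_i\tilde x[i]\ln^2\tilde x[i]=O(\ln^2n)$. Hence a perturbation of relative size $\epsilon\le1/2$ changes $H$ by $O(\epsilon\ln n)$. We refer to this as the *continuity bound*.

The central quantity of the paper is the *null space entropy*
$$H_{\mathcal N}=\min\{H(z):Az=0,\ z\ne0\}.\tag{4}$$

## III. Arbitrary Dictionaries

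### A. Preparatory Results

Let $F(x)=\|x\|^2H(x)$, with $F(0)=0$. This function is continuously differentiable, and
$$\frac{\partial F}{\partial x[i]}=-2x[i]\ln\tilde x[i],\qquad\nabla F(x)=2g(x)+2H(x)x.\tag{5}$$
In particular, $F$ is nondecreasing in each $|x[i]|$. If $u$ and $f$ have disjoint supports, the grouping rule for entropy reads
$$F(u+f)=F(u)+F(f)+\|u+f\|^2\,h\!\left(\frac{\|f\|^2}{\|u+f\|^2}\right).\tag{6}$$

*Lemma 1:* For all $x,z\in\mathbb R^n$,
$$F(x+z)\ge F(x)+\nabla F(x)^Tz+F(z)-2\|z\|^2.\tag{7}$$

For constant $x$ and zero-mean $z$, this is Rothaus' lemma from the theory of logarithmic Sobolev inequalities [11]. The usual proof of that lemma, by two differentiations, extends as follows.

*Proof:* Let $z\ne0$ and $y=x+tz$. For all but finitely many $t$, we have $y[i]\neq0$ whenever $z[i]\ne0$. For such $t$,
$$\frac{d^2}{dt^2}F(y)=-2\sum_iz[i]^2\ln\tilde y[i]-4\|z\|^2+\frac{4(z^Ty)^2}{\|y\|^2}\ge2F(z)-4\|z\|^2,$$
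because relative entropy is nonnegative. The first derivative is continuous, so we may integrate twice over $[0,1]$. □

Subtracting $H(x)\|x+z\|^2$ from (7) and using (5) gives
$$\|x+z\|^2\big(H(x+z)-H(x)\big)\ge2g(x)^Tz+\|z\|^2\big(H(z)-2-H(x)\big).\tag{8}$$

### B. Uniqueness and an Error Bound

*Theorem 1:* For $c\le H_{\mathcal N}-2$, the feasible points with $H\le c$ form a convex set. Suppose that a feasible $x$ satisfies $\Delta=H_{\mathcal N}-2-H(x)>0$. Then there is a unique minimum entropy solution $\hat x$, it is the only stationary point with entropy below $H_{\mathcal N}-2$, and
$$\|\hat x-x\|\le\frac{2\|Qg(x)\|}{\Delta}\le\frac{2\sigma(x)}{\Delta}\|x\|.$$
In particular, $\hat x=x$ if $x$ is flat. Uniqueness can fail if 2 is replaced by any smaller constant.

*Proof:* By (7), the function $F-c\|\cdot\|^2$ lies above its tangent planes on the feasible set when $c\le H_{\mathcal N}-2$. It is therefore convex there, which proves the first claim.

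Let $x+z$ be feasible with $H(x+z)\le H(x)$. Then (8) gives $\Delta\|z\|^2\le2\|Qg(x)\|\,\|z\|$. This sublevel set is thus compact, a minimizer exists, and the error bound holds. Applied at any stationary point of entropy below $H_{\mathcal N}-2$, the same inequality shows that this point is the unique minimizer.

For the last claim, fix $0<\epsilon<2$ and let $n=2N+1$. Let $\mathcal N(A)$ be spanned by $z=(0,\mathbf 1_N,-\mathbf 1_N)/\sqrt{2N}$, so that $H_{\mathcal N}=\ln2N$. Take $b=Ax$, where
$$x=\Big(\sqrt\theta,\ \sqrt{\tfrac{1-\theta}{2N}}\,\mathbf 1_{2N}\Big),\qquad\theta=\frac{2-\epsilon}{\ln2N}.$$
As $N\to\infty$, we have $H(x)=H_{\mathcal N}-2+\epsilon+o(1)$. The second derivative of $F(x+tz)-H(x)\|x+tz\|^2$ at $t=0$ is
$$2\Big(\ln\frac{2N}{1-\theta}-2-H(x)\Big)=-2\epsilon+o(1).$$
For large $N$, the even function $H(x+tz)$ therefore has a strict local maximum at $t=0$. It tends to $H_{\mathcal N}>H(x)$ as $|t|\to\infty$, so it has at least two global minimizers. □

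As an example, let $A=[U_1\ U_2]$ consist of two orthonormal bases with coherence $\mu$. The inequality $H(U_1^Tv)+H(U_2^Tv)\ge-2\ln\mu$ of [8] gives $H_{\mathcal N}\ge\ln(2/\mu)$. Every flat solution with fewer than $2/(e^2\mu)$ nonzero entries is then recovered exactly.

### C. A Limit on the Recoverable Sparsity

*Theorem 2:* For every $A$ and $b$ as in Section II,
$$\inf_{Ax=b}H(x)\le H_{\mathcal N}\le h(\delta)+\delta\ln(n-1).$$
Consequently, a flat vector with more than $2n^{m/n}$ nonzero entries is never a minimum entropy solution.

*Proof:* The first inequality holds because $H(x+tz)\to H(z)$ as $t\to\infty$. Since $P$ has trace $m$, some diagonal entry $p=P_{ii}$ is at most $\delta$. The null vector $Qe_i$ has squared norm $1-p$ and $i$th entry $1-p$, so that entry carries a fraction $1-p$ of its energy. By (6), $H(Qe_i)\le h(p)+p\ln(n-1)$. This expression is increasing for $p\le1-1/n$, and $\delta\le 1-1/n$. Finally, a flat vector with $r$ nonzero entries has entropy $\ln r$, and $h\le\ln2$. □

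The obstruction is a null vector consisting of one spike and a dense tail. Its entropy is low because the tail is counted only in proportion to its energy.

## IV. Gaussian Dictionaries

Now let $A$ have independent $N(0,1)$ entries, and let $n\to\infty$ with $\delta\in(0,1)$ fixed. "With high probability" means with probability tending to one. Let $c_0=2-\gamma-\ln2\approx0.7296$, where $\gamma$ is Euler's constant. This is the mean of $Z^2\ln Z^2$ for a standard Gaussian $Z$. Define
$$H_*=\delta(\ln n-c_0)+h(\delta).\tag{9}$$

*Theorem 3:* With high probability, $H_{\mathcal N}=H_*+o(1)$.

By Theorem 2, no dictionary of the same size exceeds this value by more than $\delta c_0+o(1)$.

Let $\mathcal X(r,K)$ be the set of unit vectors with $r$ nonzero entries and kurtosis $r\sum_ix[i]^4\le K$. On this set,
$$\ln(r/K)\le H(x)\le\ln r,\qquad\sigma(x)^2\le\sum_ix[i]^2\ln^2(rx[i]^2)=O(1+K),$$
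by Jensen's inequality and the bound $t\ln^2t=O(1+t^2)$. From now on, constants and $o(1)$ terms depend only on $\delta$, $K$, and $\epsilon$. For vectors and matrices they refer to the 2-norm. The main result of the paper is the following.

*Theorem 4:* Fix $K\ge1$ and $\epsilon>0$. With high probability, the following statements hold simultaneously for all $r\le n/\ln^{10}n$ and all $x_s\in\mathcal X(r,K)$, with $b=Ax_s$.

1) If $H(x_s)\le H_*-\epsilon$, then minimum entropy solutions exist, and each satisfies $\|\hat x-x_s\|=o(1)$. If $x_s$ is flat, it is the only such solution. If $x_s$ is not flat, it is not even stationary.

2) If $H(x_s)\ge H_*+\epsilon$, then every feasible $x$ whose entropy is within $1/\ln n$ of the infimum satisfies $1/\|x\|=o(1)$ and $x^Tx_s=o(\|x\|)$. In particular, the error of any minimum entropy solution tends to infinity.

3) If $r\le n^{\delta-\epsilon}$, then $\hat x$ is unique and
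$$\hat x=x_s-\frac{Qg(x_s)+o(1)}{\delta\ln(n/r)},\qquad\|\hat x-x_s\|=\frac{\sqrt{1-\delta}\,\sigma(x_s)+o(1)}{\delta\ln(n/r)}.\tag{10}$$

For flat vectors, the critical sparsity is therefore
$$r_*=e^{h(\delta)-\delta c_0}\,n^{m/n}.$$
Recovery is exact for $r\le(1-\epsilon)r_*$, and the error is already unbounded at $r=(1+\epsilon)r_*$.

For independent Gaussian amplitudes and $r\to\infty$, the law of large numbers gives $H(x_s)=\ln r-c_0+o(1)$ and $\sigma(x_s)^2\to\pi^2/2-4$. The critical sparsity is then $e^{c_0}r_*$. At $\delta=1/2$, the two thresholds are about $1.39\sqrt n$ and $2.88\sqrt n$.

Formula (10) gives a large-system description of the small nonzero entries reported in [1, Experiment 3]. To leading order they are the off-support entries of a multiple of $Qg(x_s)$, and their total size decays only like $1/\ln n$.

The proofs are in Appendix A and rest on three points.

1) A null vector must keep a fraction of at least $\delta-o(1)$ of its energy in a dense tail.
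2) Any additional tail energy is penalized at the rate $\ln n$. A competitive tail is thus nearly the minimum norm tail, whose entries are Gaussian. This determines the constant in (9).
3) Mixing $x_s$ with a null vector cannot lower the entropy appreciably below the weighted average of $H(x_s)$ and $H_*$. This removes the loss of 2 in Theorem 1.

## V. The Shannon Entropy Algorithm

Given a feasible $x_k$, let $\bar x_{k+1}$ be the feasible point satisfying $Q\Pi(x_k)\bar x_{k+1}=0$. When the inverses exist, it equals $\Pi^{-1}A^T(A\Pi^{-1}A^T)^{-1}b$ with $\Pi=\Pi(x_k)$. The algorithm of [1, eq. (18)] is
$$s_k=\bar x_{k+1}^T\Pi(x_k)\bar x_{k+1},\qquad x_{k+1}=\begin{cases}\bar x_{k+1},&s_k\le0\\2x_k-\bar x_{k+1},&s_k>0.\end{cases}\tag{11}$$
Its authors found $s_k$ negative in all their runs, and they included the second branch because they had no proof that this must be so.

### A. Convergence Analysis

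*Theorem 5:* Let $A$ be arbitrary, let $x_0$ be feasible, and assume that no iterate has a zero entry, so that $\Pi(x_k)$ is finite.

1) If $H(x_0)<H_{\mathcal N}$, then every step is well defined and $s_k\le0$, with equality only if $x_k$ is stationary.
2) If $H(x_0)<H_{\mathcal N}-2$, then $x_k$ converges. If the columns of $A$ on the support of the limit span $\mathbb R^m$, the limit is the global minimizer $\hat x$.

*Proof:* Put $c=H_{\mathcal N}-H(x_0)$, and suppose inductively that $H(x_k)\le H(x_0)$. By (3), $z^T\Pi(x_k)z\ge c\|z\|^2$ on $\mathcal N(A)$, so $\bar x_{k+1}$ exists and is unique. With $d_k=\bar x_{k+1}-x_k\in\mathcal N(A)$,
$$0=x_k^T\Pi(x_k)x_k=s_k+d_k^T\Pi(x_k)d_k.$$
Hence $s_k\le-c\|d_k\|^2$, and (3) gives $H(x_{k+1})\le H(x_k)-c\|d_k\|^2/\|x_{k+1}\|^2$. This proves 1).

The iterates are bounded, since otherwise a limit of $x_k/\|x_k\|$ would be a null vector of entropy below $H_{\mathcal N}$. It follows that $d_k\to0$.

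Let $x_*$ be a limit point, with support $J$. For a null vector $z$ supported in $J$, the identity $z^T\Pi(x_k)x_{k+1}=0$ passes to the limit and gives $z^Tg(x_*)=0$. Under the hypothesis of 2), inequality (8) then shows that $x_*$ is the unique minimizer among feasible points supported in $J$. There are thus finitely many limit points. Since $d_k\to0$, the sequence converges.

Write $\Pi(x_k)x_{k+1}=A^T\lambda_k$. If the columns $a_i$, $i\in J$, span $\mathbb R^m$, the equations indexed by $J$ show that $\lambda_k$ converges to some $\lambda$. We finish as in Kuhn's analysis of the Weiszfeld iteration [12]. If $i\notin J$ and $a_i^T\lambda\ne0$, then
$$\frac{|x_{k+1}[i]|}{|x_k[i]|}=\frac{|a_i^T\lambda_k|}{|g(x_k)[i]|}\to\infty,$$
which contradicts $x_k[i]\to0$. Hence $g(x_*)=A^T\lambda$, and $x_*=\hat x$ by Theorem 1. □

### B. The Sign Test

The minimum 2-norm starting point need not have entropy below $H_{\mathcal N}$, and the sign can then be positive. For $\delta\neq1/2$, put $\kappa=\delta(1-\nu^2)$, where
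$$\nu=\frac{(1-\delta)^2}{\delta^2}\quad\text{if }\delta>\tfrac12,\qquad\nu=\frac{(1-\delta)(3\delta-1)}{\delta(2-3\delta)}\quad\text{if }\delta<\tfrac12.$$
The exponent $\kappa$ is positive exactly when $\delta>(3-\sqrt3)/6\approx0.211$.

*Theorem 6:* Let $A$ be Gaussian with $\delta\ne1/2$ fixed. Let $x_s$ be a deterministic unit vector with $r\le n^{1-\epsilon}$ nonzero entries, each satisfying $1/K\le rx_s[i]^2\le K$. Let $b=Ax_s$ and $x_0=A^+b$. With high probability, the following statements hold.

1) The first step is well defined, and
$$s_0=\left(\frac{\delta^2(1-\delta)}{1-2\delta}+o(1)\right)\ln\frac nr.\tag{12}$$
2) If $r\le n^{\kappa-\epsilon}$ and no iterate has a zero entry, then $s_k\le0$ for all $k\ge1$, and $x_k$ converges to $\hat x$ or to $x_s$.

The proof is in Appendix B. The second branch of (11) is therefore needed: under these hypotheses it is taken at the first step whenever the dictionary is more than twice overcomplete. The experiments in [1] have $\delta=2/3$. At this ratio, Theorem 6 shows that in large systems the branch is never taken for $r\le n^{5/8-\epsilon}$.

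## VI. Conclusion

The null space entropy plays the role for the Shannon measure that the spark plays for the number of nonzero entries. It controls uniqueness, the error, and the convergence of the algorithm. It also limits the recoverable sparsity of flat vectors to $2n^{m/n}$ for every dictionary, and Gaussian dictionaries attain this order with a sharp threshold.

The Gaussian results are asymptotic, and their error terms decay slowly, so they are not numerical predictions for small systems. We have not determined whether (11) reaches $\hat x$ from the minimum norm solution throughout the range $r\le n^{\delta-\epsilon}$.

## Appendix A

This Appendix proves Theorems 3 and 4. Put
$$\ell=\ln n,\qquad M=\ell^{10},\qquad W=P-\delta I,\qquad\tau=\frac{\delta}{1-\delta}.$$
Call a vector *thin* if it has at most $2n/M$ nonzero entries. Define
$$\psi(y)=\sum_iy[i]^2\min\{\ln(ny[i]^2),\ln M\}.$$
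The derivative of $t^2\min\{\ln t^2,\ln M\}$ is $O(1+|t|\ln M)$, so $\psi$ is $O(\ln\ell)$-Lipschitz on bounded sets.

***Uniform Estimates:*** We use the standard net argument for restricted isometries [13].

*Lemma 2:* Fix $R$. With high probability, all thin $v$ satisfy
$$|v^TWv|\le\ell^{-4}\|v\|^2,\tag{13}$$
and all thin $v$ with $\|v\|\le R$ satisfy
$$\psi(Wv)=\rho^2(c_0+\ln\rho^2)+o(1),\qquad\rho=\|Wv\|.\tag{14}$$

*Proof:* Fix a unit vector $\xi$. By rotational invariance, $p=\xi^TP\xi$ has the Beta$(m/2,(n-m)/2)$ distribution, and
$$P\xi=p\,\xi+\sqrt{p(1-p)}\,\omega,\tag{15}$$
where $\omega$ is uniform on the unit sphere of $\xi^\perp$. Realize $\omega$ as the normalized projection onto $\xi^\perp$ of a vector $\zeta\sim N(0,I/n)$. By Gaussian and chi-square tail bounds, outside an event of probability $Ce^{-cn\ell^{-8}}$,
$$|p-\delta|\le\tfrac12\ell^{-4},\qquad\big\|W\xi-\sqrt{\delta(1-\delta)}\,\zeta\big\|=O(\ell^{-4}).$$

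For bounded deterministic $\rho$, the quantity $\psi(\rho\zeta)$ is an average of $n$ independent variables. They have subexponential norm $O(\ln\ell)$ and mean $\rho^2(c_0+\ln\rho^2)+o(1)$. By Bernstein's inequality, the average is within $1/\ell$ of its mean outside an event of probability $Ce^{-cn\ell^{-8}}$. This proves both estimates for a fixed vector, with room to spare in (13).

The thin unit vectors, and the thin vectors of norm at most $R$, have $(1/n)$-nets of size $e^{O(n\ell^{-9})}$. A union bound and Lipschitz continuity complete the proof. □

We work on this event from now on, with $R$ sufficiently large in terms of $\delta$. Since $W^2=\delta(1-\delta)I+(1-2\delta)W$, estimate (13) implies
$$\|W_{TT}\|\le\ell^{-4},\qquad\|Wv\|^2=\big(\delta(1-\delta)+O(\ell^{-4})\big)\|v\|^2\tag{16}$$
for every principal submatrix with $|T|\le2n/M$ and every thin $v$.

***Lower Bounds on the Entropy:***

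*Lemma 3:* Let $x$ be a unit vector with at most $n/M$ nonzero entries. Let $y$ be a unit vector with $Ay=tAx$, and put $a=y^Tx$. There is a set $T\supseteq\operatorname{supp}x$ such that
$$H(y)\ge F(y_T)+(1-a^2)H_*+c\,\ell\,(t-a)^2-o(1),$$
where $c>0$ depends only on $\delta$. The same holds for null vectors $y$, with $x=0$ and $t=a=0$.

*Proof:* Let $T=\operatorname{supp}x\cup\{i:ny[i]^2>M\}$, so that $|T|\le2n/M$. Put
$$u=y_T,\qquad f=y-u,\qquad\beta=\|f\|^2,\qquad v=tx-u.$$
Then $v$ is thin, $f^Tv=0$, and $Pf=Pv$. As $\|Pv\|\le1$, estimate (13) gives $\|v\|=O(1)$ and
$$f^TWv=v^TPv=\delta\|v\|^2+O(\ell^{-4}).$$
By (16), the residual $d=f-Wv/(1-\delta)$ satisfies
$$\|d\|^2=\beta-\tau\|v\|^2+O(\ell^{-4}).$$
Also $\|v\|^2=(t-a)^2+1-\beta-a^2$. Writing $\eta=\|d\|^2+\tau(t-a)^2$ and solving for $\beta$, we find
$$\beta=\delta(1-a^2)+(1-\delta)\eta+O(\ell^{-4}).\tag{17}$$

Every entry of $f$ satisfies $nf[i]^2\le M$, so
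$$H(y)=F(u)-(1-\beta)\ln(1-\beta)+\beta\ell-\psi(f).$$
Apply (14) to $v/(1-\delta)$, for which $|\rho-\sqrt\beta|\le\|d\|$. Lipschitz continuity gives
$$\psi(f)=\beta(c_0+\ln\beta)+O(\sqrt\eta\ln\ell)+o(1).$$
Therefore
$$H(y)=F(u)+h(\beta)+\beta(\ell-c_0)+O(\sqrt\eta\ln\ell)+o(1).$$

The function $h$ is concave and Hölder continuous of order $1/2$. By (17), $h(\beta)\ge(1-a^2)h(\delta)-O(\sqrt\eta)-o(1)$. Substituting (17) once more yields
$$H(y)\ge F(u)+(1-a^2)H_*+(1-\delta)(\ell-c_0)\eta-C\sqrt\eta\ln\ell-o(1).$$
Finally, $C\sqrt\eta\ln\ell\le\frac12(1-\delta)\ell\eta+O(\ln^2\ell/\ell)$, and $\eta\ge\tau(t-a)^2$. □

*Lemma 4:* Uniformly in $x\in\mathcal X(r,K)$ and $\|u\|\le1$, as $r\to\infty$,
$$F(u)\ge(u^Tx)^2H(x)-o(1).$$

*Proof:* Obtain $u'$ from $u$ by setting to zero the entries with $u[i]^2>r^{-1/2}$. There are at most $\sqrt r$ of them. By Cauchy–Schwarz and the kurtosis bound, the norm of $x$ on these entries is $O(r^{-1/8})$. Hence $a'=x^Tu'=x^Tu+O(r^{-1/8})$.

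The vector $w=u'-a'x$ is orthogonal to $x$, and $\|w\|_\infty=O(r^{-1/4})$. Monotonicity of $F$ and Lemma 1 give
$$F(u)\ge F(u')\ge a'^2H(x)+\big[F(w)-2\|w\|^2-2\sigma(x)\|w\|\big].$$
If $\|w\|\le r^{-1/8}$, the bracket is at least $-o(1)$. Otherwise
$$H(w)\ge\ln\frac{\|w\|^2}{\|w\|_\infty^2}\ge\tfrac14\ln r-O(1),$$
and minimizing over $\|w\|$ shows that the bracket is at least $-O(1/\ln r)$. Since $H(x)\le\ln r$, replacing $a'$ by $x^Tu$ costs $o(1)$. □

***Proof of Theorem 3:*** Lemma 3 with $x=0$ gives $H_{\mathcal N}\ge H_*-o(1)$. For the reverse inequality, take $\xi=e_1$ in (15). By (6), $H(Qe_1)=h(p)+pH(\omega)$. Here $p=\delta+O(\ell^{-4})$, and $H(\omega)=\ell-c_0+o(1)$ with high probability by the law of large numbers. □

***The Threshold:*** We prove parts 1) and 2) of Theorem 4. If $x_s$ is not flat, then $g(x_s)$ is thin and nonzero. By (13), $Qg(x_s)\ne0$, so $x_s$ is not stationary.

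If $r\le n^{\delta/2}$, the rest of part 1) follows from Theorems 1 and 3, and part 2) is vacuous. Assume then that $r>n^{\delta/2}$. For feasible $x$, put $t=1/\|x\|$ and $a=t\,x^Tx_s$. Lemmas 3 and 4, applied to $y=tx$ and $x_s$, give
$$H(x)\ge a^2H(x_s)+(1-a^2)H_*+c\,\ell\,(t-a)^2-o(1).\tag{18}$$

In part 2), Theorems 2 and 3 give $H(x)\le H_*+o(1)$. Hence $\epsilon a^2+c\ell(t-a)^2\le o(1)$, so $a$ and $t$ are both $o(1)$, as claimed.

In part 1), consider any feasible $x$ with $H(x)\le H(x_s)$. Then $\epsilon(1-a^2)+c\ell(t-a)^2\le o(1)$. Since $t>0$, both $a$ and $t$ equal $1+o(1)$, and so $x=x_s+o(1)$. This sublevel set is compact, so minimizers exist and are within $o(1)$ of $x_s$.

Suppose in addition that $x_s$ is flat, with support $S$, and that $z=x-x_s\ne0$. From $Pz_S=-Pz_{S^c}$ and (13), we get $\|z_{S^c}\|^2\ge c'\|z\|^2$ for a constant $c'>0$. Two applications of (6) give
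$$F(x)\ge F(x_s+z_S)+F(z_{S^c})+c'\|z\|^2\ln\frac{\|x\|^2}{\|z\|^2},$$
$$F(z_S)+F(z_{S^c})\ge F(z)-\|z\|^2\ln2.$$
Apply Lemma 1 to $F(x_s+z_S)$, using $\nabla F(x_s)=2H(x_s)x_s$. The result is
$$\|x\|^2\big(H(x)-H(x_s)\big)\ge\|z\|^2\Big(H_{\mathcal N}-H(x_s)-3+c'\ln\frac{\|x\|^2}{\|z\|^2}\Big).$$
The right side is positive for large $n$, because $H_{\mathcal N}\ge H(x_s)$ and $\|z\|=o(1)$. This contradiction shows that $x_s$ is the only minimizer. □

***The Error Formula:*** We prove part 3). Put $L=\ln(n/r)$, $\theta=1/(\delta L)$, $g=g(x_s)$, and $\sigma=\|g\|=O(1)$. Consider the feasible point
$$y=x_s-\theta Qg=x_s-\theta(1-\delta)g+\theta Wg.$$
Since $\theta=O(1/\ell)$, the continuity bound gives $H(y)=H(x_s)+O(1)$. Theorem 1 thus applies at $y$ with $\Delta\ge\epsilon\ell-O(1)$. It suffices to prove that $Qg(y)=o(1)$. Indeed, this gives $\hat x=y+o(1/\ell)$, while $\|Qg\|^2=(1-\delta+o(1))\sigma^2$ by (13).

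Define $G(y)[i]=-y[i]\ln(ry[i]^2)$. By (2) and (3), $g(y)$ is the component of $G(y)$ orthogonal to $y$. We claim that
$$G(y)=G(x_s)+Wg/\delta+o(1).\tag{19}$$
Granting this, $G(y)$ is bounded, $y=x_s+o(1)$, and $x_s^TWg=o(1)$ by (16). Hence
$$g(y)=g+Wg/\delta+o(1)=Pg/\delta+o(1),$$
and $Qg(y)=o(1)$ follows.

To prove (19), let $S$ be the support of $x_s$, and put
$$T=S\cup\{i:n(Wg)[i]^2>M\sigma^2\},\qquad f=(Wg)_{T^c}.$$
Then $|T|\le2n/M$, so $\|Wg-f\|=O(\ell^{-4})$ by (16). Let $y'=x_s-\theta(1-\delta)g+\theta f$. The function $t\ln(rt^2)$ has derivative $O(\ell)$ for $1/n\le|t|\le2$ and size $O(\ell/n)$ for $|t|\le1/n$. Therefore
$$\|G(y)-G(y')\|\le C\ell\big(\|y-y'\|+n^{-1/2}\big)=o(1).$$

Off $S$, we have
$$G(y')[i]=\theta f[i]\big(L-\ln\theta^2-\ln(nf[i]^2)\big).$$
Since $nf[i]^2\le M\sigma^2$, we also have $\sum_if[i]^2\ln^2(nf[i]^2)=O(\ln^2\ell)$. Thus $G(y')_{S^c}=f/\delta+o(1)$.

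On $S$, put $\alpha_i=\sqrt r\,x_s[i]$ and $\alpha_i'=\sqrt r\,y'[i]$. Since $H(x_s)=\ln r+O(1)$, formula (2) gives $|\alpha_i'-\alpha_i|\le C\theta(1+|\alpha_i|)^{3/2}$. The function $\phi(t)=t\ln t^2$ satisfies
$$|\phi(\alpha')-\phi(\alpha)|\le C\big(|\alpha'-\alpha|^{1/2}+|\alpha'-\alpha|\ln(2+|\alpha|+|\alpha'|)\big).$$
Hence $|\phi(\alpha_i')-\phi(\alpha_i)|\le C\sqrt\theta\,(1+\alpha_i^2)$. By the kurtosis bound,
$$\|G(y')_S-G(x_s)\|^2\le\frac{C\theta}{r}\sum_{i\in S}(1+\alpha_i^2)^2=O(\theta).$$
This proves (19) and completes the proof of Theorem 4. □

## Appendix B

This Appendix proves Theorem 6, in the notation of Appendix A. Here $L=\ln(n/r)\ge\epsilon\ell$.

***The Starting Point:*** By (15),
$$x_0=Px_s=(\delta+o(1))\,x_s+\big(\sqrt{\delta(1-\delta)}+o(1)\big)\zeta,$$
where the $o(1)$ terms are scalars and $\zeta\sim N(0,I/n)$. With high probability, $n^{-2}\le\sqrt n\,|\zeta[i]|\le\ell$ for all $i$, by a union bound. By Markov's inequality, the set
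$$B=\{i\notin S:\sqrt n\,|\zeta[i]|<\ell^{-11}\}$$
has at most $n/M$ elements with high probability. Note that $\zeta[i]=o(r^{-1/2})$ uniformly in $i$.

For fixed $t$, it follows that
$$x_s+tQx_s=(1+(1-\delta)t)\,x_s-t\sqrt{\delta(1-\delta)}\,\zeta_{S^c}+o(1).$$
By (6) and the continuity bound, every vector within $o(1)$ of this one has entropy
$$\ln r+\beta(t)L+o(\ell),\qquad\beta(t)=\frac{\delta(1-\delta)t^2}{(1+(1-\delta)t)^2+\delta(1-\delta)t^2}.\tag{20}$$
The point $x_0$ corresponds to $t=-1$, and $\beta(-1)=1-\delta$. Substitution in (2) gives
$$\Pi(x_0)/L=\delta I-I_S+D+o(1).$$
Here $I_S$ is the coordinate projector on $S$, and $D$ is a nonnegative diagonal matrix supported on $B$, with $\|D\|=O(1)$.

***The First Step:*** Let $\mathcal N_1=\{Qv:\operatorname{supp}v\subseteq S\}$. Its orthogonal complement $\mathcal N_2$ in $\mathcal N(A)$ consists of the null vectors that vanish on $S$. For $v$ supported on $S$, estimate (16) with $T=S\cup B$ gives
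$$I_SQv=(1-\delta)v+o(\|v\|),\qquad DQv=o(\|v\|).$$
Also $\|Qv\|^2=(1-\delta+o(1))\|v\|^2$. The symmetric operator $Q\Pi(x_0)Q/L$ on $\mathcal N(A)$ is therefore within $o(1)$ of a block diagonal operator. The block on $\mathcal N_1$ is $(2\delta-1)I$, and the block on $\mathcal N_2$ is at least $\delta I$. As $\delta\ne1/2$, the operator has a bounded inverse, so $\bar x_1$ is well defined.

Next, $\Pi(x_0)x_s/L=-(1-\delta)x_s+o(1)$. With $t_1=(1-\delta)/(2\delta-1)$, we obtain $Q\Pi(x_0)(x_s+t_1Qx_s)=o(L)$. Hence
$$\bar x_1=x_s+t_1Qx_s+o(1).$$
Since $\bar x_1-x_s$ is a null vector and $Q\Pi(x_0)\bar x_1=0$,
$$s_0=x_s^T\Pi(x_0)\bar x_1=-(1-\delta)\big(1+(1-\delta)t_1+o(1)\big)L.$$
This is (12), because $1+(1-\delta)t_1=\delta^2/(2\delta-1)$.

***The Later Steps:*** By (11), $x_1=x_s+tQx_s+o(1)$, where $t=t_1$ if $\delta>1/2$ and $t=-2-t_1$ if $\delta<1/2$. In both cases $(1-\delta)t/(1+(1-\delta)t)=\nu$. Thus (20) gives
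$$H(x_1)=\frac{\ln r+\tau\nu^2\ell}{1+\tau\nu^2}+o(\ell)=\delta\ell-\frac{\kappa\ell-\ln r}{1+\tau\nu^2}+o(\ell).$$
For $r\le n^{\kappa-\epsilon}$, Theorem 3 shows that $H(x_1)<H_{\mathcal N}-2$ for large $n$. Theorem 5 therefore applies from $x_1$ onward.

Let $J$ be the support of the limit. Almost surely any $m$ columns of $A$ are linearly independent, so the limit is $\hat x$ if $|J|\ge m$.

Suppose that $|J|<m$. If some $i\in S$ were not in $J$, feasibility would place the column $a_i$ in a proper affine subspace determined by the other columns. This has probability zero for each of the finitely many pairs $(i,J)$. Hence $S\subseteq J$, and independence of the columns indexed by $J$ shows that the limit is $x_s$. □

## References

[1] B. D. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection," *IEEE Trans. Signal Processing*, vol. 47, pp. 187–200, Jan. 1999.

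[2] R. R. Coifman and M. V. Wickerhauser, "Entropy-based algorithms for best basis selection," *IEEE Trans. Inform. Theory*, vol. 38, pp. 713–718, Mar. 1992.

[3] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, pp. 4203–4215, Dec. 2005.

[4] S. Huang and T. D. Tran, "Sparse signal recovery via generalized entropy functions minimization," arXiv:1703.10556.

[5] H. He, H. Wang, J. Wang, and Q. Shi, "The effective number of nonzeros: Theory and regularization for sparse recovery," arXiv:2603.13826.

[6] I. F. Gorodnitsky and B. D. Rao, "Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm," *IEEE Trans. Signal Processing*, vol. 45, pp. 600–616, Mar. 1997.

[7] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

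[8] H. Maassen and J. B. M. Uffink, "Generalized entropic uncertainty relations," *Phys. Rev. Lett.*, vol. 60, pp. 1103–1106, 1988.

[9] R. Adamczak, R. Latała, Z. Puchała, and K. Życzkowski, "Asymptotic entropic uncertainty relations," arXiv:1412.7065.

[10] R. Adamczak, A. Bednorz, W. Bednorz, and P. Godlewski, "Sharp entropy uncertainty for Haar bases," arXiv:2612.47349.

[11] O. S. Rothaus, "Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 64, pp. 296–313, 1985.

[12] H. W. Kuhn, "A note on Fermat's problem," *Math. Programming*, vol. 4, pp. 98–107, 1973.

[13] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, pp. 253–263, 2008.
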